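# Selection boundaries for fixed effects in nonparametric additive mixed models with arbitrary covariance

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how weak the nonparametric fixed effects of an additive mixed model can be and still be selected. There are $n$ observations and $P$ covariates, of which at most $s\le P/2$ have nonzero effects of smoothness $d>1/2$. The covariates are independent of each other and of the random part, with densities bounded away from zero and infinity. The random part is Gaussian with any covariance $V\succeq\sigma^2I$, where $\sigma$ is fixed. Let $n_*$ solve $n_*=\operatorname{tr}(V+sn_*^{-2d/(2d+1)}I)^{-1}$. If $P$ is at least a power of $n$ and $\log P$ is at most a small power of $n_*$, the smallest selectable squared norm is $(\sqrt{\log P}/n_*)^{4d/(4d+1)}$, up to powers of $\log P$. If also $s\log^3P=o\{(\operatorname{tr}V^{-1})^{2d/(2d+1)}\}$, this boundary is exact up to constants and $n_*\asymp\operatorname{tr}V^{-1}$. It is attained by solving polynomially many group lasso problems. The method needs neither $s$ nor a fixed number of polynomially bounded variance components to be known. For bounded $s$ and known $V$, the boundary extends to dependent covariates under a nondegeneracy condition.

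**AMS subject classifications:** Primary 62G08; secondary 62C20, 62G10.

**Keywords and phrases:** Additive mixed model, effective sample size, group lasso, minimax selection, randomization.

## 1. Introduction

We study the selection of fixed effects in the model

$$Y_i=\mu+\sum_{p=1}^Pf_p(X_{ip})+e_i,\quad i=1,\dots,n,\qquad e=Zu+\epsilon. \tag{1}$$

Here $u\sim N(0,\sigma^2G)$ and $\epsilon\sim N(0,\sigma^2I)$ are independent, so $e$ has covariance $V=\sigma^2(ZGZ'+I)$. We take $e$ to be independent of the covariates. The active set $A_T=\{p:f_p\ne0\}$ has at most $s$ elements, and each $f_p$ has smoothness $d>1/2$.

Lai, Huang and Lee (2012), henceforth LHL, extended the work of Huang, Horowitz and Wei (2010) to (1). Their Theorem 1 shows that the adaptive group lasso recovers $A_T$, coincides with the oracle generalized least squares estimator, and attains the usual spline rates. It requires a fixed $|A_T|$, a bounded $\|V\|$, a known or consistently estimated $G$, and an initial estimator that already separates active from inactive effects. The bound on $\|V\|$ fails when a grouping factor has a fixed number of levels. The theorem also leaves open how small the active effects may be.

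That question has been studied for independent noise. Ingster and Stepanova (2014) and Butucea and Stepanova (2017) found sharp boundaries in the white noise model. The closest regression result is due to Wahl (2014), who allows dependent covariates and takes $V=\sigma^2I$. By exhaustive search he selects effects of norm at least $\rho$ when

$$n\gtrsim \sigma^2s^{1/(4d)}\rho^{-(4d+1)/(2d)}\sqrt{\log P}+\sigma^2\rho^{-2}\log P+s^{(2d+1)/(2d)}\rho^{-1/d}\log^4P .$$

He notes that the factor $s^{1/(4d)}$ and the last term are absent in white noise.

For correlated data, Wang et al. (2014) proved selection consistency in additive partially linear models. Yang (2001) showed that a random design can remove the effect of long-range dependence on estimation rates. In linear mixed models, Fan and Li (2012) replaced $V$ by a proxy, and Li, Cai and Li (2022) identified the trace of the inverse proxy as an effective sample size. To our knowledge, no selection boundary is available for (1) with general $V$.

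Our goal is to find that boundary. Define $n_*$, $t_*$ and $\rho_n$ by

$$n_*=\operatorname{tr}(V+t_*I)^{-1},\qquad t_*=s\,n_*^{-2d/(2d+1)},\qquad \rho_n^2=\Big(\frac{\sqrt{\log P}}{n_*}\Big)^{4d/(4d+1)}. \tag{2}$$

The solution is unique, because $sn_*^{1/(2d+1)}=\operatorname{tr}\{t_*(V+t_*I)^{-1}\}$ equates an increasing and a decreasing function of $n_*$. The quantity $t_*$ is the variance of those parts of the active effects that the data cannot resolve. We show that these parts act as additional white noise.

For independent covariates, $P\ge2s$, and $\log n\lesssim\log P\le n_*^{\varepsilon_0}$ with $\varepsilon_0$ small, we prove that $\rho_n^2$ is the boundary for every $Z$, $G$ and $s$, up to powers of $\log P$. It is exact up to constants until $s$ comes within logarithmic factors of $(\operatorname{tr}V^{-1})^{2d/(2d+1)}$. Under these conditions the case $V=\sigma^2I$ already removes Wahl's factor $s^{1/(4d)}$ and lowers his last term.

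The main obstacle is that the sample cannot be split. If $Z$ has rank close to $n$, half of the observations may contain no contrast that is free of the random effects. We therefore use all observations, both to fit the other effects and to test a given one. A small randomization controls the resulting dependence.

Section 2 sets up the spline model. Section 3 constructs a test for one effect, and Section 4 turns it into a selection rule. Section 5 states the theory, and Section 6 gives examples. The proofs are in the appendix.

## 2. B-spline modeling and working matrices

For a function $g$ on $[0,1]$, let $\|g\|$ be its standard deviation under Lebesgue measure. For vectors and matrices, $\|\cdot\|$ is the Euclidean or operator norm.

Let $\mathcal S_m$ be the splines of fixed order $d_0\ge d+1$ on $m$ equal intervals, where $m$ is dyadic (a power of two). Let the vector $\phi_m(x)$ list an orthonormal basis of the elements of $\mathcal S_m$ that integrate to zero. The stability of B-splines gives $\sup_x\|\phi_m(x)\|^2\le Cm$ (de Boor, 2001). Write $\Phi_{p,m}$ for the matrix with rows $\phi_m(X_{ip})'$. When $m$ is understood we write $\Phi_p$, and $\Phi_A=(\Phi_p)_{p\in A}$.

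Let $\mathcal F$ be the class of continuous $f$ with $\|f\|\le1$ whose $L_2$ projections $f^{m}$ on $\mathcal S_m$ satisfy $\|f-f^m\|\le m^{-d}$ for all dyadic $m$. It contains all sufficiently small Hölder and Sobolev balls of order $d$. Larger balls are handled by rescaling $Y$. Summing the differences $f^{2m}-f^m$ gives $\sup|f-f^m|\le Cm^{1/2-d}$.

A *working matrix* is a symmetric $W$ with $0\preceq W\preceq I$ and $W\mathbf 1=0$. For a covariance proxy $U\succeq I$,

$$W(U)=U^{-1}-\frac{U^{-1}\mathbf 1\mathbf 1'U^{-1}}{\mathbf 1'U^{-1}\mathbf 1}$$

is a working matrix with

$$W(U)\,U\,W(U)=W(U),\qquad \operatorname{tr}W(U)\ge\operatorname{tr}U^{-1}-1. \tag{3}$$

We fix a nonrandom list $\mathcal W$ of $J$ nonzero working matrices. We take $n\ge3$ and put $\ell=\log(nPJ)$.

## 3. Testing one fixed effect

Fix a covariate $p$ and a tuning vector $(W,T,m,M)$. Here $T$ is a trial effective sample size, $m$ is the resolution for the other effects, and $M$ is the resolution for $f_p$. Put

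$$N=\operatorname{tr}W,\quad a=\frac N{\sqrt T},\quad \lambda=C_1\sqrt{\frac{m\ell}T},\quad b=\sqrt{M\ell}+\ell,\quad \theta=(M\ell^3)^{-1/4}.$$

The constants $C_1\ge1$ and $C_2$ below are large enough in terms of $d_0$ and the density bound $\kappa$ of Section 5.

### 3.1. Pilot estimation using group lasso

Leave out covariate $p$, and let $(\hat\beta_q)_{q\ne p}$ minimize

$$\frac1{2N}\Big\|W^{1/2}\Big(Y-\sum_{q\ne p}\Phi_{q,m}\alpha_q\Big)\Big\|^2+\lambda\sum_{q\ne p}\|\alpha_q\| \tag{4}$$

over $(\alpha_q)$, with a fixed rule for ties. Fitting without the tested covariate is an idea from conditional randomization testing (Candès et al., 2018; Liu et al., 2022).

### 3.2. Randomized adjustment

Draw independent standard normal variables $\xi_q$ and set

$$\hat A_p=\{q\ne p:\ \|\hat\beta_q\|/\lambda+\xi_q>4\sqrt\ell\}. \tag{5}$$

Only this set is retained from the pilot. We remove its spline terms by projection:

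$$W_A=W-W\Phi_A(\Phi_A'W\Phi_A)^{-}\Phi_A'W,\qquad v=W_{\hat A_p}Y .$$

Each $W_A$ is a working matrix, and $W_A\preceq W$.

When $f_p\ne0$, the set $\hat A_p$ depends on covariate $p$ through $Y$. The noise in (5) makes this dependence harmless. The device is the Gaussian mechanism of differential privacy, used in the spirit of Dwork et al. (2015) and Mironov (2017).

### 3.3. The test statistic

Truncate each entry of $v$ to $[-\theta a,\theta a]$, subtract the average, and call the result $r$. Define

$$D(r)=\|\Phi_{p,M}'r\|^2-\sum_{i=1}^nr_i^2\|\phi_M(X_{ip})\|^2 .$$

This is a weighted version of the classical quadratic statistic (Ingster and Suslina, 2003). We reject $f_p=0$ when

$$\|v\|\le4a\qquad\text{and}\qquad D(r)>C_2a^2b. \tag{6}$$

## 4. Selection of the model

### 4.1. Combining the tests

Let $\hat A$ contain every $p$ for which (6) holds for some $W\in\mathcal W$ and some dyadic $T\le n^2$, $m\le n$ and $M\le n$. This involves $O(PJ\log^3n)$ convex programs. The rule does not use $s$ or $\sigma$, and it uses $d$ only through the spline order.

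### 4.2. Choosing the working matrices

If $V$ is known, the single proxy $U=I+V/\tau$ with $\tau=\max(\sigma^2,t_*)$ suffices. Suppose instead that

$$V=\sigma^2I+\sum_{k=1}^Q\sigma_k^2Z_kZ_k',\qquad \sigma_k^2/\sigma^2\le n^{k_0},\quad\|Z_kZ_k'\|\le n^{k_0}, \tag{7}$$

where $Q$ and $k_0$ are fixed and known and the variances are unknown. We then list all matrices $W(I+\sum_kw_kZ_kZ_k')$ in which each $w_k$ is zero or an integer power of two in $[n^{-k_0},2n^{k_0}]$. Thus $J=O(\log^Qn)$.

### 4.3. A criterion for dependent covariates

Let $V$ be known and $s$ bounded, and take a dyadic $M\asymp(\operatorname{tr}V^{-1}/\sqrt\ell)^{2/(4d+1)}$. Let $E_A$ be the column space of $V^{-1/2}[\mathbf 1,(\Phi_{p,M})_{p\in A}]$. Define $\check A$ as the minimizer over $|A|\le s$ of

$$\mathrm{IC}(A)=\operatorname{dist}^2(V^{-1/2}Y,E_A)+\dim E_A+C_3|A|\sqrt{M\ell}, \tag{8}$$

where $C_3$ is a large constant. This is a whitened and penalized form of the criterion of Wahl (2014).

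## 5. Theoretical results

We use the following conditions.

- **(C.1)** $|A_T|\le s$, where $1\le s\le P$. Each $f_p$ lies in $\mathcal F$ and has $\mathrm Ef_p(X_{1p})=0$.
- **(C.2)** The rows $X_i\in[0,1]^P$ are i.i.d. and independent of $e$. Their marginal densities lie between $1/\kappa$ and $\kappa$.
- **(C.3)** The $P$ covariates are mutually independent.
- **(C.4)** $e\sim N(0,V)$, and $V\succeq\sigma^2I$ with $\sigma>0$ fixed.
- **(C.5)** $n\to\infty$, $P\ge2s$, $\log(nJ)=O(\log P)$ and $\log P\le n_*^{\varepsilon_0}$. Here $\varepsilon_0>0$ is a small constant depending only on $d$.
- **(C.6)** $\mathcal W$ contains some $W(U)$ with $U\succeq I$ and $C^{-1}V\preceq\tau U\preceq C(V+\tau I)$, where $\tau=\max(\sigma^2,t_*)$.

The constants $c,C,C_0$ depend only on $d$, $d_0$, $C_1$, $C_2$, $C_3$ and the constants in the conditions being used. A rule is *consistent* if it returns $A_T$ with probability tending to one, uniformly over the stated class.

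### 5.1. Consistency of the selection rule

The first theorem makes no assumption on the distribution of $e$.

**Theorem 1 (arbitrary random part).** *Assume (C.1)–(C.3). Conditionally on $e$, the following hold with probability at least $1-Ce^{-\ell}$.*

1. *$\hat A\subseteq A_T$.*
2. *Suppose that some $W\in\mathcal W$, with $N=\operatorname{tr}W$, and some $T\in[1,n^2]$ satisfy*
$$\|We\|^2\le\frac{N^2}T,\qquad N\ge C_0\big\{\ell^3sT^{1/(2d+1)}+\ell^4T^{3/(4d+1)}\big\}. \tag{9}$$
*Then $\hat A$ contains every $p$ with*
$$\|f_p\|^2\ge C_0\big\{(\sqrt\ell/T)^{4d/(4d+1)}+\ell/T\big\}. \tag{10}$$

The right side of (10) does not involve $s$, and the other active effects may be arbitrarily weak.

### 5.2. The selection boundary

Let $\Theta(\rho^2)$ be the set of models satisfying (C.1) with $\|f_p\|^2\ge\rho^2$ for all $p\in A_T$.

**Theorem 2 (every covariance).** *Assume (C.2)–(C.6).*

1. *$\hat A$ is consistent over $\Theta\{C(\log P)^{6d+3}\rho_n^2\}$.*
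2. *Every rule, even one that knows $V$, has maximal error probability at least $1/2-o(1)$ over $\Theta\{c(\log P)^{-2d-1}\rho_n^2\}$.*
3. *Suppose also that*
$$s\log^3P=o\{(\operatorname{tr}V^{-1})^{2d/(2d+1)}\}. \tag{11}$$
*Then $n_*\asymp\operatorname{tr}V^{-1}$, and parts 1 and 2 hold without the powers of $\log P$.*

The lower bounds use only functions from a Hölder ball of order $d$. They therefore also apply to the class considered by LHL.

**Corollary 1 ($G$ unknown).** *Under (7) and (C.2)–(C.5), Theorem 2 holds with the list of Section 4.2. The variance components need not be estimable or identifiable.*

*Proof.* If $\sigma_k^2/\tau\ge n^{-k_0}$, choose a grid value $w_k\in[\sigma_k^2/\tau,2\sigma_k^2/\tau]$. Otherwise put $w_k=0$. Then $V\preceq(Q+1)\tau U$ and $\tau U\preceq2(V+\tau I)$, which is (C.6). □

Covariates are often recorded on subjects or items rather than on single observations. Consider

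$$Y=\mu\mathbf 1+\sum_{k=0}^QZ_k\{f^{(k)}(X^{(k)})+u_k\},\qquad u_k\sim N(0,\sigma_k^2I). \tag{12}$$

Here $Z_0=I$, and the other $Z_k$ are incidence matrices of crossed or nested factors with no empty level. The array $X^{(k)}$ has one row for each level of factor $k$, and $f^{(k)}$ is additive in its $P_k$ columns. Put $V=\sum_k\sigma_k^2Z_kZ_k'$ and $V_k=(Z_k'V^{-1}Z_k)^{-1}$.

**Corollary 2 (covariates at several levels).** *In (12), let the $\sigma_k>0$ be fixed and known, and let all $X^{(k)}$ and $u_k$ be independent. Let each factor satisfy (C.1)–(C.3), with $\operatorname{Var}f^{(k)}(X^{(k)}_1)\le C$. Suppose that factor $k$ satisfies (C.5) and (11), with its own $n$, $P$ and $s$ and with $V_k$ in place of $V$. Put*

$$\rho_{(k)}^2=\big\{\sqrt{\log P_k}\big/\operatorname{tr}(Z_k'V^{-1}Z_k)\big\}^{4d/(4d+1)} .$$

*The active effects of factor $k$ can be selected consistently if their smallest squared norm, divided by $\rho_{(k)}^2$, tends to infinity. No rule is consistent at level $c\rho_{(k)}^2$.*

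### 5.3. Dependent covariates and the oracle property

Independence can be dropped when $s$ is bounded, as it is in LHL. For a set $A$ of covariates, consider the condition

$$c\sum_{p\in A}\|g_p\|^2\le\operatorname{Var}\sum_{p\in A}g_p(X_{1p})\le C\sum_{p\in A}\|g_p\|^2\quad\text{for all }(g_p). \tag{13}$$

**Theorem 3 (dependent covariates).** *Let $s$ be bounded and $V$ known. Assume (C.2), (C.4), (C.5) with $J=1$, and (13) for all $|A|\le2s$. Then $\check A$ is consistent over $\Theta(C\rho_n^2)$, and no rule is consistent over $\Theta(c\rho_n^2)$.*

After selection we refit, by minimizing $\|W^{1/2}(Y-\Phi_A\alpha)\|$ on the selected set $A$. This is the adaptive group lasso with weights zero on $A$ and infinity elsewhere. For $W=W(V/\sigma^2)$ it is generalized least squares with an intercept.

**Theorem 4 (oracle property).** *Assume (C.1), (C.2), and (13) for $A=A_T$. Let $e$ have mean zero and covariance $V\preceq\tau U$, for a given $U\succeq I$ and some $\tau>0$. Put $W=W(U)$ and $T=\operatorname{tr}W/\tau$, and assume $\operatorname{tr}W\ge C_0sm\log^3n$. After any consistent selection rule, the refit equals the refit on $A_T$ with probability tending to one, and*

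$$\sum_{p=1}^P\|\hat f_p-f_p\|^2=O_p\Big(\frac{sm}T+\frac s{m^{2d}}\Big).$$

In B-spline coordinates the squared coefficient error is larger by a factor of order $m$. Condition (A.5) of LHL itself supplies a consistent rule, by thresholding. So for $e$ independent of the covariates, Theorem 4 gives their oracle rates without bounding $s$ or $\|V\|$.

## 6. Examples

**Random effects of moderate rank.** If $\operatorname{rank}Z\le n/2$, then $n/2\le\sigma^2\operatorname{tr}V^{-1}\le n$ for every $G$. Under (11), the random effects change the boundary only by a constant, however large they are. The first two simulation designs of LHL have such a $Z$.

**Many active effects.** If $V=\sigma^2I$, then $n_*\asymp\min\{n,(n/s)^{2d+1}\}$. For $s\ge n^{2d/(2d+1)}$ the boundary is $(s/n)^{4d(2d+1)/(4d+1)}$ up to logarithms, which does not involve the noise level.

**Few within-subject contrasts.** Let $V$ have $n_0\le n/2$ eigenvalues equal to $\sigma^2$, and let the others equal $v\ge\sigma^2$. Then

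$$n_*\asymp\min\{n_0,(n_0/s)^{2d+1}\}+\min\{n/v,(n/s)^{2d+1}\}.$$

When $n/v\ll n_0\le s$, the precise contrasts dominate $\operatorname{tr}V^{-1}$ but contribute nothing to the order of $n_*$. Thus $\operatorname{tr}V^{-1}$ can overstate the information by a power of $n$.

**A crossed design.** In a complete $n_1\times n_2$ layout, the traces in Corollary 2 have orders $n_1$, $n_2$ and $n_1n_2$ for row, column and cell covariates.

## 7. Summary

Under (C.2)–(C.5), the selection boundary in (1) depends on $Z$ and $G$ only through $n_*$. This holds up to constants under (11), and up to logarithms otherwise.

Several questions remain open. We have not closed the logarithmic gap when (11) fails. For dependent covariates, our boundary covers only bounded $s$ and known $V$. We do not treat random slopes on the tested covariates, or the selection of the random effects themselves. The constants in the procedure are theoretical, and we report no numerical study.

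## Appendix A: Lemmas

An event is called *likely* if its probability is at least $1-Ce^{-4\ell}$. A bar denotes centering at the expectation, so $W\Phi_p=W\bar\Phi_p$ for a working matrix $W$. Under (C.2), the covariance of $\phi_m(X_{1p})$ has eigenvalues in $[1/\kappa,\kappa]$, and $\|\mathrm E\phi_m(X_{1p})\|\le\sqrt\kappa$. At resolution $m$ we write

$$f_p=\bar\phi_m'\beta_p+\delta_p,\qquad\|\beta_p\|\le\|f_p\|,\quad \mathrm E\delta_p=0,\quad \mathrm E\delta_p^2\le\kappa m^{-2d},\quad\sup|\delta_p|\le Cm^{1/2-d}. \tag{14}$$

We use three published inequalities.

**(I1)** (Tropp, 2012, Theorems 1.4 and 1.6.) Let $A_i$ be independent centered $d_1\times d_2$ matrices with $\|A_i\|\le R$. Let $\nu$ bound both $\|\sum\mathrm EA_iA_i'\|$ and $\|\sum\mathrm EA_i'A_i\|$. Then
$$\Pr\Big(\Big\|\sum A_i\Big\|\ge x\Big)\le(d_1+d_2)\exp\{-x^2/(2\nu+2Rx/3)\}.$$
For symmetric matrices, the same bound holds for $\lambda_{\max}(\sum A_i)$ assuming only $\lambda_{\max}(A_i)\le R$.

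**(I2)** (de la Peña and Montgomery-Smith, 1995.) For independent $X_i$, an independent copy $(\tilde X_i)$, and Banach-valued kernels,
$$\Pr\Big(\Big\|\sum_{i\ne j}h_{ij}(X_i,X_j)\Big\|\ge x\Big)\le C\Pr\Big(C\Big\|\sum_{i\ne j}h_{ij}(X_i,\tilde X_j)\Big\|\ge x\Big).$$

**(I3)** (Giné, Latała and Zinn, 2000, Theorem 3.3.) Let the $h_{ij}$ be bounded real kernels with mean zero in each argument. With probability at least $1-Ce^{-y}$,
$$\Big|\sum h_{ij}(X_i,\tilde X_j)\Big|\le C(A_1y^{1/2}+A_2y+A_3y^{3/2}+A_4y^2).$$
Here $A_1^2=\sum\mathrm Eh_{ij}^2$ and $A_4=\max\sup|h_{ij}|$. The number $A_2$ is the supremum of $\mathrm E\sum h_{ij}(X_i,\tilde X_j)g_i(X_i)\tilde g_j(\tilde X_j)$ over $\sum\mathrm Eg_i^2\le1$ and $\sum\mathrm E\tilde g_j^2\le1$. The number $A_3^2$ is the larger of $\sup_{j,x}\sum_i\mathrm Eh_{ij}^2(X_i,x)$ and its transposed version.

**Lemma 1.** *For a fixed vector $v$, $\|\bar\Phi_{p,m}'v\|\le C\sqrt{m\ell}\,\|v\|$ with probability at least $1-e^{-5\ell}$.*

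*Proof.* The mean of the left side is at most $C\sqrt m\|v\|$. Changing $X_{ip}$ changes it by at most $C\sqrt m|v_i|$. Apply the bounded differences inequality. □

The next lemma is related to the stable rank bounds of Kasiviswanathan and Rudelson (2018).

**Lemma 2.** *Let $\Psi$ have $n$ i.i.d. centered rows $\psi_i'$ of dimension at most $H$, with $\|\psi_i\|^2\le H$ and covariance $\Sigma\preceq CI$. Let $0\preceq W\preceq I$, $y\ge\log n$ and $\max(\operatorname{tr}W,Hy)\le N\le n$. With probability at least $1-Ce^{-y}$,*

$$\|\Psi'W\Psi-(\operatorname{tr}W)\Sigma\|\le C\sqrt{HN}\,y^{3/2}.$$

*Proof.* By (I1), the diagonal part $\sum_iW_{ii}(\psi_i\psi_i'-\Sigma)$ has norm at most $C(\sqrt{HNy}+Hy)$.

Let $W^\circ$ be $W$ with its diagonal set to zero. Then $\|W^\circ\|\le1$ and $\|W^\circ\|_F^2\le N$. By (I2) it suffices to bound $\Psi'B$, where $B=W^\circ\tilde\Psi$ and $\tilde\Psi$ is an independent copy of $\Psi$.

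Apply (I1) to $B=\sum_jW^\circ_{\cdot j}\tilde\psi_j'$, with $R=\sqrt H$ and $\nu=CN$. This gives $\|B\|\le C\sqrt{Ny}$. Given $B$, apply (I1) to $\Psi'B=\sum_i\psi_iB_{i\cdot}$, with $R=\sqrt H\|B\|$ and $\nu=CH\|B\|^2$. This gives $\|\Psi'B\|\le C\sqrt H\|B\|y$. □

**Lemma 3.** *Let $r$ be fixed, with $r'\mathbf 1=0$, $\|r\|\le4a$ and $\|r\|_\infty\le2\theta a$. For $C_2$ large enough, it is likely that $|D(r)|\le C_2a^2b$.*

*Proof.* Write $\phi_i=\phi_M(X_{ip})$. We have $\Phi_{p,M}'r=\bar\Phi_{p,M}'r$ and $|\|\phi_i\|^2-\|\bar\phi_i\|^2|\le C\sqrt M$. Hence $D(r)$ differs from $\sum_{i\ne j}r_ir_j\bar\phi_i'\bar\phi_j$ by at most $C\sqrt Ma^2$. For this sum,

$$A_1\le C\sqrt Ma^2,\quad A_2\le Ca^2,\quad A_3\le C\sqrt M\theta a^2,\quad A_4\le CM\theta^2a^2 .$$

Apply (I2) and (I3) with $y=4\ell$. The last two terms are at most $Ca^2b$, because $\sqrt M\theta\ell^{3/2}=(\ell\sqrt{M\ell})^{1/2}$ and $M\theta^2\ell^2=\sqrt{M\ell}$. □

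**Lemma 4.** *Let $K$ be a large constant, and let $C_0$ be large in terms of $K$. Put $\rho=\|f_p\|$ and $c_1=1/(2\kappa^2)$. Suppose that*

$$M^{-d}\le c_1\rho,\qquad C_0M^{3/2}\ell^4\le N\le n,\qquad Ka^2b\le N^2\rho^2\le2Ka^2b .$$

*Let $B$ be a fixed working matrix with $N/2\le\operatorname{tr}B\le N$, and let $v_0$ be fixed with $\|v_0\|\le3a$. Then it is likely that (6) holds for $v=v_0+w$, where $w=B(f_p(X_{ip}))_{i\le n}$.*

*Proof.* We work at resolution $M$ and write $\bar\Phi=\bar\Phi_{p,M}$. Each probabilistic bound below is likely.

*The signal.* By (14), $\sup|f_p|\le C\sqrt M\rho$. Put $\gamma=\mathrm E\{\bar\phi_M(X_{1p})f_p(X_{1p})\}$. Since $\beta_p'\gamma\ge\rho^2/\kappa-\kappa\rho M^{-d}$ and $\|\beta_p\|\le\rho$, we have $\rho/(2\kappa)\le\|\gamma\|\le\kappa\rho$. Lemma 2, applied to $(\bar\phi_M,f_p/\rho)$, gives

$$\|\bar\Phi'w-(\operatorname{tr}B)\gamma\|\le C\sqrt{MN}\ell^{3/2}\rho,\qquad\|w\|\le C\sqrt N\rho. \tag{15}$$

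The rows of $B$ have norm at most one, so Hoeffding's inequality gives $\|w\|_\infty\le C\sqrt{M\ell}\rho$. Since $\rho^2\le2Ka^2b/N^2$, a large $C_0$ ensures that $\|w\|\le a$ and $\|w\|_\infty\le\theta a/2$. In particular, $\|v\|\le4a$.

*The truncation.* Let $r_0$ be the truncated and centered version of $v_0$. Define the fixed set $\mathcal I=\{i:|v_{0i}|>\theta a/2\}$, so that $|\mathcal I|\le36\sqrt M\ell^{3/2}$. Because $w'\mathbf 1=0$,

$$r=r_0+w-\{z-n^{-1}(z'\mathbf 1)\mathbf 1\},$$

where $z$ vanishes outside $\mathcal I$ and $|z_i|\le|w_i|$. Thus $\|z\|\le CM^{3/4}\ell^{5/4}\rho$.

By (I1), the rows of $\bar\Phi$ indexed by $\mathcal I$ form a matrix of squared norm at most $C(|\mathcal I|+M\ell)\le CM\ell^{3/2}$. By Lemma 1, $\|\bar\Phi'\mathbf 1\|\le C\sqrt{nM\ell}$. So the term in braces contributes at most $CM^{5/4}\ell^2\rho$ to $\bar\Phi'r$. Together with (15),

$$\bar\Phi'r=\bar\Phi'r_0+(\operatorname{tr}B)\gamma+\Delta,\qquad\|\Delta\|\le CC_0^{-1/2}N\rho\,(M\ell)^{-1/4}. \tag{16}$$

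*The cross terms.* Lemma 1 gives $\|\bar\Phi'r_0\|\le C\sqrt{M\ell}\,a$. Hence

$$|\Delta'\bar\Phi'r_0|\le CN\rho a\sqrt b .$$

Bernstein's inequality gives

$$(\operatorname{tr}B)\,|\gamma'\bar\Phi'r_0|\le CN\rho a(\sqrt\ell+\sqrt M\theta\ell)\le CN\rho a\sqrt b .$$

Truncation and centering are contractions, so $\|r-r_0\|\le\|w\|$. Since $N\ge M^{3/2}$ and $b\ge\sqrt M$,

$$\Big|\sum_i(r_i^2-r_{0i}^2)\|\phi_M(X_{ip})\|^2\Big|\le CM\sqrt N\rho a\le CN\rho a\sqrt b .$$

*Conclusion.* Now $N\rho a\sqrt b\le K^{-1/2}N^2\rho^2$. Squaring (16) and applying Lemma 3 to $r_0$, we obtain

$$D(r)\ge D(r_0)+(c-CK^{-1/2})N^2\rho^2\ge(cK/2-C_2)a^2b>C_2a^2b$$

for large $K$. □

For the lower bounds, fix a smooth $\psi$ supported in $(0,1)$ with $\int\psi=0$ and $\int\psi^2=1$. Define the *bumps* $\psi_j(x)=\sqrt M\psi(Mx-j+1)$ for $j\le M$. A combination of them with coefficients bounded by $cM^{-d-1/2}$ lies in a small Hölder ball, and hence in $\mathcal F$. We always center it under the design law. The centered vector of bumps has squared norm at most $CM$, and its covariance has eigenvalues in $[1/\kappa,\kappa]$.

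**Lemma 5.** *Assume (C.2) and (C.4). Consider $P'\ge16$ covariates, and put $L=\log P'$. Let $T\ge\max(\operatorname{tr}V^{-1},\sqrt L,C)$. There is a prior under which exactly one of these covariates is active, with $f_p\in\mathcal F$ and $\|f_p\|^2\ge c(\sqrt L/T)^{4d/(4d+1)}$, and under which every rule errs with probability at least $1/2$.*

*Proof.* Let $\omega$ be a vector of independent random signs and $A$ a fixed matrix. We first show that the law of $A\omega+N(0,I)$ has Kullback–Leibler divergence at most $\|A'A\|_F^2$ from $N(0,I)$.

Rotate so that $AA'=\operatorname{diag}(\lambda_j)$, and let $A_0$ consist of the rows with $\lambda_j\le1/2$. The divergence of those coordinates is at most the logarithm of the second moment of their likelihood ratio. With $\tilde\omega$ an independent copy of $\omega$, this is

$$\log\mathrm E\exp(\omega'A_0'A_0\tilde\omega)\le-\tfrac12\sum_{\lambda_j\le1/2}\log(1-\lambda_j^2)\le\sum_{\lambda_j\le1/2}\lambda_j^2 .$$

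The first inequality replaces each sign vector in turn by a standard normal vector, using $\cosh x\le e^{x^2/2}$. By the chain rule and convexity, the remaining coordinates add at most $\frac12\sum_{\lambda_j>1/2}\lambda_j\le\sum_{\lambda_j>1/2}\lambda_j^2$. This proves the claim.

Take $M=\lceil(T/\sqrt L)^{2/(4d+1)}\rceil$, so that $M\le\sigma^2T$. Choose $p$ uniformly, and put $f_p=\zeta\sum_j\omega_j\psi_j$ with $\zeta^2=cM^{-2d-1}$. Then $\|f_p\|^2=cM^{-2d}$.

Let $\Psi$ be the matrix of centered bumps of covariate $p$, and put $\Gamma=\Psi'V^{-1}\Psi$. The terms of $\Gamma-\mathrm E\Gamma$ indexed by different pairs $i\le j$ are uncorrelated. Hence

$$\mathrm E\|\Gamma\|_F^2\le CT^2M+CM^2\operatorname{tr}V^{-2}\le CT^2M .$$

Apply the claim given the design, with $A=\zeta V^{-1/2}\Psi$. Each hypothesis has divergence at most $C\zeta^4T^2M\le L/4$ from the model with no active effect, if $c$ is small. Fano's inequality completes the proof. □

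The last lemma shows that unresolved effects act as white noise, whatever $V$ is.

**Lemma 6.** *Assume (C.2) and (C.3). Let $\Psi=(\Psi_1,\dots,\Psi_{s-1})$ contain $M_1$ centered bumps for each of $s-1$ covariates. Let $h\asymp sM_1$ be the expected squared norm of a row of $\Psi$. For $t>0$ put $\Omega=t(V+tI)^{-1}$. If $s\ge C\ell$ and $sM_1\ge C\ell\operatorname{tr}\Omega$, then with probability at least $1-e^{-\ell}$,*

$$V+(t/h)\Psi\Psi'\succeq\tfrac12(V+tI).$$

*Proof.* Put $R_q=\Psi_q\Psi_q'$ and $A_q=\Omega^{1/2}R_q\Omega^{1/2}/h$. The $A_q$ are independent and positive semidefinite, with $\sum_q\mathrm EA_q=\Omega$ and $\mathrm EA_q\preceq(C/s)I$. Also

$$V+(t/h)\Psi\Psi'=(V+tI)^{1/2}\Big(I-\Omega+\sum_qA_q\Big)(V+tI)^{1/2}.$$

So it suffices to show that $\lambda_{\max}\{\sum_q(\mathrm EA_q-A_q)\}\le1/2$.

Fix $q$ and write $R=R_q$. Put $k_1=\mathrm ER_{11}$, $k_2=\mathrm ER_{12}^2$ and $k_3=\mathrm ER_{11}^2$. Then $k_1,k_2\le CM_1$ and $k_3\le CM_1^2$. A product $R_{ij}R_{kl}$ has mean zero if some index occurs only once. Therefore $\mathrm E(R\Omega R)$ has off-diagonal entries $(k_1^2+k_2)\Omega_{il}$ and diagonal entries $k_2(\operatorname{tr}\Omega-\Omega_{ii})+k_3\Omega_{ii}$. Its norm is at most $C(M_1^2+M_1\operatorname{tr}\Omega)$, and so

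$$\Big\|\sum_q\mathrm EA_q^2\Big\|\le C\Big(\frac1s+\frac{\operatorname{tr}\Omega}{sM_1}\Big).$$

By assumption this is at most a small multiple of $1/\ell$. Apply the one-sided form of (I1). □

## Appendix B: Proofs of theorems

*Proof of part 1 of Theorem 1.* Let $p\notin A_T$. Then $Y$, $\hat A_p$ and $r$ are independent of covariate $p$. If $\|v\|\le4a$, the vector $r$ satisfies the conditions of Lemma 3. So each test rejects with probability at most $Ce^{-4\ell}$. There are at most $CnPJ=Ce^\ell$ tests. □

*Proof of part 2 of Theorem 1.* Fix $p$ satisfying (10), and put $\rho=\|f_p\|\le1$. Let $K$ be as in Lemma 4. The constant $C_0$ is chosen last. We exhibit one test that rejects with probability at least $1-Ce^{-2\ell}$. A union bound over $p$ then completes the proof.

*Step 1: the tuning vector.* Let $M$ be the smallest dyadic number with $M^{-d}\le c_1\rho$. Let $T_p$ be dyadic with $Kb\le T_p\rho^2\le2Kb$. Since $M\asymp\rho^{-1/d}$, condition (10) gives $T_p\le T$. For large $K$ we also have $M\le T_p^{2/(4d+1)}$.

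Condition (9) remains true when $T$ is lowered, so from now on $T$ denotes $T_p$. Take a dyadic $m\in[T^{1/(2d+1)},2T^{1/(2d+1)}]$. Then $M\le m^2$, and hence $b\le2m\ell$. After renaming $C_0$,

$$\|We\|\le a,\quad m^{-d}\le\lambda,\quad\rho^2\le4K\lambda^2,\quad N\ge C_0sm\ell^3,\quad N\ge C_0M^{3/2}\ell^4. \tag{17}$$

In particular $m,M\le n$, and the numerical conditions of Lemma 4 hold. We use repeatedly that

$$\sqrt{Ns\ell}\,\lambda=C_1a\sqrt{sm\ell^2/N}\le C_1C_0^{-1/2}a. \tag{18}$$

*Step 2: the design on the active set.* Put $S=A_T\setminus\{p\}$, and let $\mathbf f_p=(f_p(X_{ip}))_{i\le n}$. Apply Lemma 2 to the vector $(\bar\phi_m(X_{1q}),m^d\delta_q(X_{1q}))_{q\in A_T}$, with $H=Csm$. By (C.3) its covariance is block diagonal and bounded. Apply also Lemma 1 to $We$. It is then likely that

$$\begin{gathered}cNI\preceq\Phi_S'W\Phi_S\preceq CNI,\qquad\|\Phi_S'We\|\le CN\sqrt s\,\lambda,\\ \Big\|W^{1/2}\sum_{q\in S}\delta_q\Big\|\le C\sqrt{Ns}\,\lambda,\qquad\|W^{1/2}\mathbf f_p\|\le C\sqrt{KN}\,\lambda .\end{gathered} \tag{19}$$

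Here $\delta_q$ stands for its vector of values at the design points.

*Step 3: two pilots.* Let $Y^0=Y-\mathbf f_p$, and let $\hat\beta^0$ solve (4) with $Y^0$ in place of $Y$. Note that $\hat\beta^0$ does not depend on covariate $p$. We locate both pilots by the primal–dual witness argument of Wainwright (2009).

For $y\in\{Y,Y^0\}$, let $\tilde\beta$ solve (4) with response $y$ and with only the covariates in $S$. Up to a constant vector, $y=\Phi_S\beta_S+e+g$, and (19) gives $\|W^{1/2}g\|\le C\sqrt{KNs}\,\lambda$. The optimality conditions read

$$\Phi_S'W\Phi_S(\tilde\beta-\beta_S)=\Phi_S'W(e+g)-N\lambda z,\qquad\|z\|\le\sqrt s .$$

Thus $\|\tilde\beta-\beta_S\|\le C\sqrt{Ks}\,\lambda$. By (18),

$$\|W(y-\Phi_S\tilde\beta)\|\le a+C\sqrt{KNs}\,\lambda\le2a. \tag{20}$$

This residual is independent of every inactive covariate. By Lemma 1, it is likely that

$$\|\Phi_q'W(y-\Phi_S\tilde\beta)\|\le2C\sqrt{m\ell}\,a<N\lambda\quad\text{for all }q\notin A_T .$$

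The last inequality is what fixes $C_1$. Strict dual feasibility and (19) show that $\tilde\beta$, padded with zeros, is the unique solution of (4).

The fitted vector of a convex penalized least squares problem is a 1-Lipschitz function of the response. So $\|W^{1/2}\Phi_S(\hat\beta-\hat\beta^0)\|\le\|W^{1/2}\mathbf f_p\|$. By (19), it is likely that

$$\|\hat\beta-\hat\beta^0\|^2\le CK\lambda^2. \tag{21}$$

*Step 4: the test with an ideal adjustment.* Let $A^0$ be the set (5) computed from $\hat\beta^0$. It is likely that $\max_q|\xi_q|\le4\sqrt\ell$. In that case $A^0\subseteq S$, and $\|\hat\beta^0_q\|\le8\lambda\sqrt\ell$ for $q\notin A^0$.

Put $B=W_{A^0}$ and $v_0=BY^0$. Then $\operatorname{tr}B\ge N-Csm\ge N/2$. Write $x=Y^0-\Phi_S\hat\beta^0_S$, so that

$$v_0=Wx-W\Phi_{A^0}(\Phi_{A^0}'W\Phi_{A^0})^{-1}\Phi_{A^0}'Wx+B\Phi_{S\setminus A^0}\hat\beta^0_{S\setminus A^0}.$$

The first term has norm at most $2a$, by (20). The optimality conditions give $\|\Phi_{A^0}'Wx\|\le N\lambda\sqrt s$, so the second has norm at most $C\sqrt{Ns}\,\lambda$. Since $B^2\preceq B\preceq W$, the third has norm at most $C\sqrt{Ns\ell}\,\lambda$. By (18), $\|v_0\|\le3a$.

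The pair $(B,v_0)$ is independent of covariate $p$, and $BY=v_0+B\mathbf f_p$. Condition on $(B,v_0)$ and apply Lemma 4. The test that uses $A^0$ in place of $\hat A_p$ fails to reject with probability at most $Ce^{-4\ell}$.

*Step 5: return to the actual adjustment.* Condition on all the data. The sets $\hat A_p$ and $A^0$ are the same function of two Gaussian vectors with identity covariance. Their means are $(\|\hat\beta_q\|/\lambda)_q$ and $(\|\hat\beta^0_q\|/\lambda)_q$. On the event (21), these means are at squared distance at most $CK$, so the likelihood ratio has second moment at most $e^{CK}$. By the Cauchy–Schwarz inequality,

$$\Pr(\text{no rejection with }\hat A_p\mid\text{data})\le e^{CK/2}\Pr(\text{no rejection with }A^0\mid\text{data})^{1/2}.$$

Take expectations and use Jensen's inequality. Adding the probability that (21) fails, we obtain the bound $Ce^{-2\ell}$. □

*Proof of Theorem 2.* By (C.5), $\ell\asymp\log P$ and $n_*\to\infty$. We record that

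$$t_*\le\sigma^2\quad\text{implies}\quad\tfrac12\operatorname{tr}V^{-1}\le n_*\le\operatorname{tr}V^{-1}. \tag{22}$$

*Part 1.* Take $W=W(U)$ from (C.6). Since $V\succeq\sigma^2I$, we have $\operatorname{tr}(V+\tau I)^{-1}\ge n_*/2$. By (3),

$$N\ge c\tau n_*\ge c\max\{\sigma^2n_*,\ sn_*^{1/(2d+1)}\},\qquad WVW\preceq C\tau W .$$

So $\|We\|^2$ has mean at most $C\tau N$ and variance at most $C\tau^2N$. With probability tending to one, the first inequality in (9) holds for all $T\le cn_*$.

Take $T=c'n_*\ell^{-6d-3}$ with $c'$ small. Then $N\ge2C_0\ell^3sT^{1/(2d+1)}$. Because $3/(4d+1)<1$, a small $\varepsilon_0$ also gives $N\ge2C_0\ell^4T^{3/(4d+1)}$ and $1\le T\le n^2$ for large $n$. The right side of (10) is at most $C\ell^{6d+3}\rho_n^2$. Theorem 1 now applies.

*Part 2.* If $t_*\le\sigma^2$, then Lemma 5 and (22) give the lower bound $c\rho_n^2$.

Suppose that $t_*>\sigma^2$. Then $s\ge\sigma^2n_*^{2d/(2d+1)}\ge C\ell$. Put $m_*=n_*^{1/(2d+1)}$ and $M_1=\lceil C\ell m_*\rceil$. For $q<s$, let

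$$f_q=\zeta\sum_{j\le M_1}\eta_{qj}\psi_j,\qquad\zeta^2=cM_1^{-2d-1}/\ell,$$

where the $\eta_{qj}$ are independent standard normal. With probability tending to one, $\max|\eta_{qj}|\le3\sqrt\ell$ and $\min_q\sum_j\eta_{qj}^2\ge M_1/2$. On this event each $f_q$ lies in $\mathcal F$, and

$$\|f_q\|^2\ge c\ell^{-2d-1}m_*^{-2d}\ge\ell^{-2d-1}\rho_n^2 .$$

The last inequality holds for small $\varepsilon_0$, since $4d/(4d+1)>2d/(2d+1)$.

Condition on these $s-1$ covariates and integrate out the $\eta_{qj}$. The noise is then Gaussian with covariance $\tilde V=V+\zeta^2\Psi\Psi'\succeq\sigma^2I$. Put $t=\zeta^2h$, so that $ct_*\ell^{-2d-1}\le t\le t_*$. Since

$$\operatorname{tr}\{t(V+tI)^{-1}\}\le\operatorname{tr}\{t_*(V+t_*I)^{-1}\}=sm_* ,$$

Lemma 6 applies. With probability tending to one,

$$\operatorname{tr}\tilde V^{-1}\le2\operatorname{tr}(V+tI)^{-1}\le2(t_*/t)n_*\le C\ell^{2d+1}n_* .$$

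Apply Lemma 5 to the remaining covariates, of which there are at least $P/2$, with covariance $\tilde V$ and $T=C\ell^{2d+1}n_*$. The prior in that lemma does not depend on $\tilde V$. The combined prior gives mass $1-o(1)$ to $\Theta(c\ell^{-2d-1}\rho_n^2)$, and every rule has average error probability at least $1/2-o(1)$ under it.

*Part 3.* If $t_*>\sigma^2$, then

$$\tfrac12\sigma^2\operatorname{tr}V^{-1}\le\operatorname{tr}\{t_*(V+t_*I)^{-1}\}=sn_*^{1/(2d+1)}\le s(\operatorname{tr}V^{-1})^{1/(2d+1)},$$

which contradicts (11) for large $n$. So (22) applies, and the lower bound is $c\rho_n^2$. For the upper bound, repeat part 1 with $T=cn_*$. Condition (9) now follows from $N\ge c\sigma^2n_*$ and (11). □

*Proof of Corollary 2.* Put $Y^{(k)}=V_kZ_k'V^{-1}Y$. Since $Z_k\mathbf 1=\mathbf 1$,

$$Y^{(k)}=\mu\mathbf 1+f^{(k)}(X^{(k)})+e^{(k)},$$

where $e^{(k)}$ is centered and independent of $X^{(k)}$. The fixed effects of any other factor $j$ add at most $CZ_jZ_j'$ to $V$. Hence $\operatorname{Cov}e^{(k)}\preceq CV_k$. Also $V_k\succeq\sigma_k^2I$, because $V\succeq\sigma_k^2Z_kZ_k'$.

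Use $W=W(V_k/\sigma_k^2)$ and $T=\alpha_n\operatorname{tr}V_k^{-1}$, where $\alpha_n\to0$ slowly. Markov's inequality gives the first part of (9) with probability tending to one. The second part follows from (11) and (C.5). Theorem 1 gives consistency.

For the lower bound, set the fixed effects of the other factors to zero. Then $(X^{(k)},Y^{(k)})$ is sufficient and $e^{(k)}\sim N(0,V_k)$, so Lemma 5 applies. □

*Proof of Theorem 3.* Since $s$ is bounded, (22) applies. The lower bound is Lemma 5, which does not use (C.3).

For the upper bound, put $T=\operatorname{tr}V^{-1}$ and $\Lambda=\sqrt{M\ell}$. Then $TM^{-2d}\asymp T\rho_n^2\asymp\Lambda$ and $\ell\le\Lambda$. Apply Lemma 2 with $W=W(V/\sigma^2)$ and $y=(2s+1)\ell$. With probability tending to one, at resolution $M$,

$$\Phi_A'W\Phi_A\succeq cTI\quad\text{for all }|A|\le2s,\qquad\Big\|W^{1/2}\sum_{p\in A_T}\delta_p\Big\|^2\le C\Lambda .$$

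Condition on such a design. The mean of $V^{-1/2}Y$ has squared distance at most $C\Lambda$ from $E_{A_T}$. If $A$ omits an active $p$, its squared distance from $E_A$ is at least $cT\|f_p\|^2-C\Lambda$.

Comparing both models with $A\cup A_T$ gives

$$\mathrm{IC}(A)-\mathrm{IC}(A_T)=\{\chi^2_{q_1}(\nu_1)-q_1\}-\{\chi^2_{q_2}(\nu_2)-q_2\}+C_3\Lambda(|A|-|A_T|).$$

Here $q_1,q_2\le CM$, and the noncentrality $\nu_2$ is at most $C\Lambda$. If $A$ omits an active $p$, then $\nu_1\ge cT\|f_p\|^2-C\Lambda$.

With probability at least $1-Ce^{-y}$, we have $|\chi^2_q(\nu)-q-\nu|\le\nu/2+C(\sqrt{qy}+y)$. A union bound gives, simultaneously for all $|A|\le s$,

$$\mathrm{IC}(A)-\mathrm{IC}(A_T)\ge\nu_1/2-C\Lambda+C_3\Lambda(|A|-|A_T|).$$

For $A\supsetneq A_T$ this is positive once $C_3$ is large. For $A\not\supseteq A_T$ it is positive once the constant in $\Theta(C\rho_n^2)$ is large. □

*Proof of Theorem 4.* The two refits agree whenever $A_T$ is selected. Put $N=\operatorname{tr}W$, $\Phi=\Phi_{A_T}$ and $\delta=\sum_{p\in A_T}\delta_p$. By (13) and Lemma 2 with $y=\log n$, we have $\Phi'W\Phi\succeq cNI$ with probability tending to one. On this event the oracle coefficient error $(\Phi'W\Phi)^{-1}\Phi'W(e+\delta)$ has squared norm at most

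$$C\{N^{-2}\|\Phi'We\|^2+N^{-1}\delta'W\delta\}.$$

By independence and (3), $\mathrm E\|\Phi'We\|^2\le Csm\operatorname{tr}(WVW)\le Csm\tau N$. By (13), $\mathrm E\,\delta'W\delta\le CNsm^{-2d}$. Apply Markov's inequality and add the approximation error $sm^{-2d}$. □
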